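\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{Determinantal sampling with radial kernels: nearly linear time
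on point clouds and continuous domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give nearly linear time samplers for determinantal point processes
whose likelihood kernel is a Gaussian, Mat\'ern or rational quadratic
kernel on $\R^d$, with $d$ fixed. For $n$ weighted points in arbitrary
position and any bandwidth, we draw exact samples of size $k$ in expected
time $\widetilde O(k)$ after $\widetilde O(n)$ preprocessing. The best
general bounds are $\widetilde O(k^\omega)$ and
$\widetilde O(nk^{\omega-1})$, where $\omega$ is the matrix multiplication
exponent. For a density on the cube bounded above and below, we perform
continuous volume sampling of $k$ points, to total variation error
$\delta$, in expected time $\widetilde O(k)$. The hidden factors are
polylogarithmic in the input size, the weights, $1/\delta$ and, when $k$
is prescribed, the reciprocal of the spectral tail from the $k$th
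eigenvalue on. Both samplers use a deterministic data structure that
updates kernel determinants in polylogarithmic time. Its analysis rests on
a decay estimate for inverse Gaussian kernel matrices that requires no
separation between the points.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Kernel approximation, experimental design and quadrature all begin by
selecting a small, non-redundant set of points. Formally, let $G$ be a
positive semidefinite kernel on $\R^d$, let $x_1,\ldots,x_n\in\R^d$ have
weights $w_i>0$, and put $L_{il}=\sqrt{w_iw_l}\,G(x_i,x_l)$. The
determinantal point process (DPP) of $L$ selects $S\subset\{1,\ldots,n\}$
with probability proportional to the principal minor $\det L_S$, and the
$k$-DPP is this law conditioned on $|S|=k$ \cite{Mac75,HKPV06,KT12}.
Replacing the weighted points by a measure gives the continuous $k$-DPP,
also called continuous volume sampling. These distributions have strong
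approximation guarantees \cite{DM21,BBC20}. However, general samplers spend
at least the time of a $k\times k$ determinant on each draw, whereas $k$
independent points cost $\widetilde O(k)$. In applications, $G$ is often
one of a few radial kernels. We ask whether, for these kernels,
determinantal sampling can be as cheap as independent sampling, up to
logarithmic factors.

The spectral sampler \cite{HKPV06} starts by diagonalizing $L$. Later
exact methods reduce the preprocessing to $\widetilde O(n)$ times a
polynomial in $k$ \cite{DCV19,CDV20}, or reduce the cost of repeated draws
from a projection DPP to $O(k^3\log k)$ \cite{BTA23}. Sparse matrices can
be handled by sparse direct factorization, at a cost governed by fill-in
\cite{Pou20}. To our knowledge, the best bounds that apply to radial
kernels on arbitrary point sets are those of Anari, Liu and Vuong
\cite{ALV22}, who sample approximately in time $\widetilde O(k^\omega)$
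after $\widetilde O(nk^{\omega-1})$ preprocessing. Nearly linear time is
known for random spanning trees \cite{ALOVV21}. For continuous $k$-DPPs,
Affandi, Fox and Taskar \cite{AFT13} proposed low-rank approximations and a
Gibbs sampler. Rezaei and Oveis Gharan \cite{RO19} described efficient
sampling as an open problem, and proved that from a warm start the Gibbs
sampler needs polynomially many steps in $k$.

In this work, we obtain nearly linear running times in both settings, in
every fixed dimension. The main obstacle is that kernel matrices are dense
and badly conditioned, so the usual decay estimates for their inverses are
too weak to localize the computation. We show that for Gaussian kernels the
decay length of the regularized inverse grows only like the square root of
the logarithm of the total weight. We then write a radial kernel as a sum
of Gaussians and include one scale at a time. A change at one point affects
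only polylogarithmically many stored quantities at each scale. This gives a
fast update rule for determinants, from which we derive both samplers.

\section{Localization and dynamic determinants}\label{sec:dynamic}
Fix $d\ge1$ and write $g_\sigma(z):=\exp(-|z|^2/(2\sigma^2))$. We consider
Gaussian scale mixtures
\begin{equation}\label{eq:mixture}
 G(x,x')=\int_{(0,\infty)}g_\sigma(x-x')\dd\rho(\sigma),
\end{equation}
where $\rho$ is a probability measure unless stated otherwise.

\begin{definition}[Admissible kernels]\label{def:admissible}
The kernel \eqref{eq:mixture} is \emph{admissible} if, for every integer
$\ell\ge2$, one can compute in time $\ell^{O(1)}$ a finitely supported
probability measure whose mixture differs from $G$ by at most $e^{-\ell}$
everywhere, and whose extreme atoms satisfy
$\log(\sigma_{\max}/\sigma_{\min})\le\ell^{O(1)}$.
\end{definition}

\begin{proposition}\label{prop:admissible}
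Fix $\nu>0$. For a bandwidth $\theta>0$, put $r=|x-x'|/\theta$. The
Gaussian, Mat\'ern and rational quadratic kernels
\[
 e^{-r^2/2},\qquad
 \frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r),\qquad
 (1+r^2)^{-\nu}
\]
are admissible, with constants independent of $\theta$.
\end{proposition}

These families include the Laplace, Cauchy and inverse multiquadric
kernels.

\begin{remark}[Convention on costs]
Real arithmetic, comparisons, $\exp$, $\log$ and uniform draws from
$[0,1]$ have unit cost, as does locating a point in a grid. We write
$\polylog(x)$ for $C\log^C(2+x)$. Constants and exponents may depend on
$d$ and on the constants in Definition~\ref{def:admissible}, but not on
the points or the bandwidth. Matrix norms are operator norms.
\end{remark}

\subsection{Localization of the inverse}
For points $x_1,\ldots,x_n\in\R^d$, not necessarily distinct, and numbers
$b_i\ge0$, define
\begin{equation}\label{eq:M}
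 M:=I+\bigl(\sqrt{b_ib_l}\,G(x_i,x_l)\bigr)_{i,l\le n},
 \qquad \beta:=\sum_{i=1}^n b_i.
\end{equation}
Thus $I\preceq M\preceq(1+\beta)I$.

\begin{theorem}[Localization without separation]\label{thm:decay}
Suppose that $\rho$ has mass at most one and is supported in
$(0,\sigma_*]$. If $\Lambda\ge1$ and $4\beta\le e^\Lambda$, then
\[
 |(M^{-1})_{il}|
 \le2\exp\left(-\frac{|x_i-x_l|}{\sigma_*\sqrt\Lambda}\right),
 \qquad 1\le i,l\le n.
\]
\end{theorem}

General estimates for inverses of banded matrices give a decay length
proportional to the square root of the condition number \cite{DMS84}.
Here the condition number may be as large as $1+\beta$, while the length
grows like $\sqrt{\log\beta}$. The proof uses the exponential conjugation
of Combes and Thomas \cite{CT73}. The conjugation can change $M$ greatly
in norm, but it nearly preserves the positivity of the Fourier transform
of a Gaussian, and this suffices.

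\subsection{A multiscale data structure}\label{sec:structure}
Theorem~\ref{thm:decay} does not by itself give a local algorithm, because
a ball of radius $\sigma_*$ may contain all the points. Applying it at
every scale gives the following result.

\begin{theorem}[Dynamic determinants]\label{thm:dynamic}
Let $G$ be admissible and let $\ell\ge2$ be an integer. There is a
deterministic data structure that starts from an empty list and supports
up to $e^\ell$ insertions and deletions of triples
\[
 (x_i,b_i,y_i)\in\R^d\times[0,e^\ell]\times[-e^\ell,e^\ell].
\]
After each operation it reports $\log\det M$ and $y^\top M^{-1}y$ with
additive error at most $e^{-\ell}$. Each operation takes worst-case time
$\ell^{O(1)}$.
\end{theorem}

We describe the construction here and analyze it in
Appendix~\ref{app:dynamic}. Replace $G$ by a finite mixture of accuracy
$e^{-8\ell}$, and rescale space so that its atoms lie in $[1,2^J)$, with
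$J=\ell^{O(1)}$. Write
\[
 G=G_0+\cdots+G_{J-1},
\]
where $G_j$ collects the atoms in $[2^j,2^{j+1})$. Choose an integer
$\Lambda=\ell^{O(1)}$ that exceeds $4\ell$, $J$, the number of atoms, and
a sufficiently large constant depending on $d$. Set $p:=\Lambda^3$ and
$R:=\Lambda^4$.

A \emph{level-$j$ cell} is a half-open dyadic cube of side $2^j$. A
\emph{level-$j$ box} is a rectangular union of such cells, with at most
$2R+1$ cells along each side. For a cell $Q$, let $\Ncal(Q)$ be the box
of $(2R+1)^d$ cells centered at $Q$. For a cube $Q$ of side $h$ and center
$c_Q$, put $t_Q(x):=2(x-c_Q)/h$.

Let $\Psi_j$ have one row for each point and one column for each pair
$(Q,\alpha)$, where $Q$ is a level-$j$ cell and
$\alpha\in\{0,\ldots,p-1\}^d\cup\{*\}$. Its entries are
\[
 (\Psi_j)_{i,(Q,\alpha)}:=\one_{\{x_i\in Q\}}
 \begin{cases}
  \sqrt{b_i}\,t_Q(x_i)^\alpha,&\alpha\ne*,\\
  y_i,&\alpha=*.
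 \end{cases}
\]
On a child cell, each coordinate of the parent equals $(t\pm1)/2$, where
$t$ is the corresponding coordinate of the child. The binomial formula
therefore gives
\begin{equation}\label{eq:nested}
 \Psi_{j+1}=\Psi_jP_j,
\end{equation}
where $P_j$ is block diagonal, with one block for each parent and entries
in $[-1,1]$. Let $(H_j)_{(Q,\alpha),(Q',\alpha')}$ be the coefficient of
$t_Q(x)^\alpha t_{Q'}(x')^{\alpha'}$ in the Taylor series of $G_j(x,x')$.
Rows and columns of $H_j$ indexed by $*$ are zero.

For a union $W$ of level-$j$ cells, let $M_j(W)$ be the matrix
\eqref{eq:M} formed from the points in $W$ and the kernel
$G_0+\cdots+G_{j-1}$. When working in $W$, we restrict $\Psi_j$, $P_j$
and $H_j$ to its points and cells. Define
\begin{equation}\label{eq:T}
 T_j(W):=\Psi_j^\top M_j(W)^{-1}\Psi_j.
\end{equation}
For a box, this matrix has order $\Lambda^{O(d)}$, however many points
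the box contains.

We store an approximation $\widehat T_j(W)$ for every level-$j$ box that
contains a point, $0\le j\le J$. For other boxes it is zero. Since
$M_0(W)=I$, we take $\widehat T_0(W):=\Psi_0^\top\Psi_0$. For a
level-$(j+1)$ box $W$, first assemble a matrix $\widetilde T$ as follows.
For each level-$j$ cell $Q\subset W$, copy the rows indexed by $Q$ from
$\widehat T_j(W\cap\Ncal(Q))$ and pad them with zeros. Then set
\begin{equation}\label{eq:recursion}
 \widehat T_{j+1}(W):=P_j^\top(I+\widetilde TH_j)^{-1}\widetilde TP_j.
\end{equation}
The estimate of $y^\top M^{-1}y$ is
\begin{equation}\label{eq:output}
 \sum_Q\ \sum_{Q'\subset\Ncal(Q)}
 \widehat T_J(\Ncal(Q))_{(Q,*),(Q',*)},
\end{equation}
where $Q$ ranges over the occupied level-$J$ cells. An update at $x$
recomputes only the boxes containing $x$. Taking $y$ to be a coordinate
vector gives a diagonal entry of $M^{-1}$, which is a ratio of
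determinants.

\begin{remark}[Relation to fast kernel methods]
Local expansions and splittings into Gaussians are standard in fast
summation \cite{GS91,BM10,JG25}. Integrating out a Gaussian field one
scale at a time is the basic step of renormalization with finite range
decompositions \cite{BGM04}. Nearly linear factorizations with rigorous
error bounds are known for Green's functions of integer-order elliptic
operators at homogeneously distributed points \cite{SSO21,SKO21}, and
hierarchical approximability of the inverse is known for certain
integer-order radial kernels \cite{AFM23}. Theorem~\ref{thm:dynamic}
allows arbitrary points, arbitrary Mat\'ern smoothness, Gaussian kernels
and adaptive updates. Our samplers need both arbitrary configurations and
adaptive updates.
\end{remark}

\section{Exact sampling on point clouds}\label{sec:discrete}
Let $G$ be admissible, let $n\ge2$, and let $L$ be as in
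Section~\ref{sec:intro}. Write $\lambda_1(L)\ge\lambda_2(L)\ge\cdots$
for its eigenvalues, and set
\[
 \bar w:=\max\{1,w_1,\ldots,w_n\},\qquad
 \tau_k(L):=\sum_{a\ge k}\lambda_a(L).
\]
The $k$-DPP is defined precisely when $\tau_k(L)>0$. We first sample from
the regularized matrix $L^\eps:=L+\eps I$, where $0<\eps\le1$, and then
remove the regularization by rejection.

\subsection{Counting sets of a prescribed size}
For $A\subset\{1,\ldots,n\}$ and $|A|\le k\le n$, define
\[
 Z_k(A):=\sum_{S\supset A,\ |S|=k}\det L^\eps_S.
\]

\begin{proposition}\label{prop:count}
Let $\ell$ be an integer, larger than an absolute constant, with
$e^\ell\ge2n^5\bar w/\eps$. After deterministic preprocessing in time
$n\ell^{O(1)}$, starting from $A=\varnothing$, each of the following takes
time $\ell^{O(1)}$: adding an element to $A$, undoing the latest remaining
addition, and computing $Z_k(A)$ for a given $k$ with relative error at
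most $e^{-\ell}$.
\end{proposition}

The proof recovers $Z_k(A)$ from a few real values of its generating
function. It uses the same exponential tilt as the saddlepoint
approximation in \cite{BAT19}, followed by polynomial interpolation to
reach the required accuracy.

\subsection{The sampler}\label{sec:sampler}
Given $k\ge1$, put $k':=\min\{2^{\lceil\log_2k\rceil},n\}$. During
preprocessing we compute, for each of the $O(\log n)$ possible values of
$k'$, numbers $q_1,\ldots,q_n$ such that
\begin{equation}\label{eq:proposal}
 \frac{Z_{k'}(\{i\})}{Z_{k'}(\varnothing)}
 \le q_i\le
 3\,\frac{Z_{k'}(\{i\})}{Z_{k'}(\varnothing)}.
\end{equation}
We follow the accept--reject scheme of \cite{BTA23}. Start from
$A=\varnothing$. Until $|A|=k$, propose an index $i$ with probability
proportional to $q_i$. If $i\notin A$, add it to $A$ with probability
\begin{equation}\label{eq:accept}
 \frac{Z_k(A\cup\{i\})}{q_iZ_k(A)}.
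\end{equation}
To make this decision exactly, compare a uniform random number with the
estimate of \eqref{eq:accept} given by Proposition~\ref{prop:count}, and
use dense linear algebra only if the comparison is inconclusive. This is
the squeeze method \cite{Dev86}.

\begin{proposition}\label{prop:regularized}
After preprocessing in time $n\polylog(n\bar w/\eps)$, one can sample
exactly from the $k$-DPP of $L^\eps$, for any $1\le k\le n$, in expected
time $k\polylog(n\bar w/\eps)$. One can also sample exactly from the DPP
of $L^\eps$ in expected time $(1+\E|S|)\polylog(n\bar w/\eps)$.
\end{proposition}

Finally, we keep the resulting set with probability
$\det L_S/\det L^\eps_S$, and otherwise start again. This gives our main
result.

\begin{theorem}[Exact sampling in nearly linear time]\label{thm:discrete}
Let $G$ be admissible and $0<\gamma\le1$. For any points and positive
weights, there is a deterministic preprocessing step of cost
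$n\polylog(n\bar w/\gamma)$, after which one can draw independent exact
samples
\begin{enumerate}
\item[(i)] from the $k$-DPP of $L$, for any $k$ with
$\tau_k(L)\ge\gamma$, in expected time $k\polylog(n\bar w/\gamma)$;
\item[(ii)] from the DPP of $L$, in expected time
$(1+\E|S|)\polylog(n\bar w/\gamma)$.
\end{enumerate}
\end{theorem}

In (ii) we may take $\gamma=1$, so no spectral condition is needed. For
Mat\'ern kernels, the condition in (i) can be replaced by a
polylogarithmic dependence on the smallest distance between the points.

\begin{corollary}\label{cor:discrete}
Let $G$ be a Mat\'ern kernel with bandwidth $\theta$, and suppose
$|x_i-x_l|\ge s>0$ for $i\ne l$. Then Theorem~\ref{thm:discrete}(i) holds
for all $1\le k\le n$, with both polylogarithmic factors replaced by
\[
 \polylog\left(n\Bigl(1+\frac\theta s\Bigr)
 \frac{\max_iw_i}{\min_iw_i}\right).
\]
\end{corollary}

\begin{remark}[Optimality]
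Reading the input takes $n$ operations and writing a sample takes $k$.
Theorem~\ref{thm:discrete} matches both costs up to the stated
polylogarithmic factors.
\end{remark}

\section{Continuous volume sampling}\label{sec:continuous}
Let $\mu$ be a probability measure on $[0,1]^d$ whose density lies
between $c_\mu^{-1}$ and $c_\mu$. We assume that a draw from $\mu$ has
unit cost. Constants may now also depend on $c_\mu$. For a finite set
$S$, write $G_S:=(G(x,x'))_{x,x'\in S}$. The \emph{continuous $k$-DPP} is
the law of $S=\{x_1,\ldots,x_k\}$ under the probability measure
proportional to
\begin{equation}\label{eq:cvs}
 \det G_S\dd\mu(x_1)\cdots\dd\mu(x_k).
\end{equation}
Let $\tau_k(\mu):=\sum_{a\ge k}\lambda_a$, where
$\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the integral
operator of $G$ on $L^2(\mu)$.

We use a continuous version of the intermediate sampling chain of
\cite{AD20,ALV22}. Start from $k$ independent draws from $\mu$. Given the
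current set $S$, draw a set $\Ycal$ of $t$ independent points from $\mu$,
and replace $S$ by a sample from the $k$-DPP of $G_{S\cup\Ycal}+\eps I$.
We show that for some $t=k\polylog(k/\eps)$, two copies of this chain can
be coupled so that the expected number of differing points halves at each
step. Proposition~\ref{prop:regularized} performs each step in nearly
linear time.

\begin{theorem}[Continuous sampling in nearly linear time]
\label{thm:continuous}
Let $G$ be admissible, let $0<\gamma,\delta\le1$, and suppose
$\tau_k(\mu)\ge\gamma$. One can draw $k$ points whose law is within total
variation distance $\delta$ of \eqref{eq:cvs} in expected time
\[
 k\polylog\bigl(k/(\gamma\delta)\bigr),
\]
including all preprocessing.
\end{theorem}

\begin{corollary}\label{cor:continuous}
There is $c>0$ such that $\tau_k(\mu)\ge\frac12\rho((0,ck^{-1/d}))$. In
particular, for a Mat\'ern kernel of any fixed smoothness and any
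bandwidth $\theta$, the expected time in Theorem~\ref{thm:continuous} is
$k\polylog(k(1+\theta)/\delta)$ for every $k$.
\end{corollary}

The reproducing kernel Hilbert spaces of Mat\'ern kernels are Sobolev
spaces. For these spaces, the interpolation and quadrature nodes studied
in \cite{BBC20} can therefore be generated, up to any inverse polynomial
total variation error, in time nearly linear in their number.

\section{Computational costs}\label{sec:cost}
\paragraph{Preprocessing.}
A point belongs to $O(R^{2d})$ boxes at each of the $J+1$ levels, and
\eqref{eq:recursion} involves matrices of order $O((Rp)^d)$. One update
therefore costs $O(\Lambda^{30d})$ operations. For the kernels in
Proposition~\ref{prop:admissible}, we may take $\Lambda=O(\ell^2)$ in
Theorem~\ref{thm:dynamic}. The preprocessing in
Theorem~\ref{thm:discrete} makes $O(n\log n)$ updates to each of
polylogarithmically many copies of the structure. Its memory use obeys the
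same bound as its running time.

\paragraph{Costs per draw.}
A discrete draw uses $O(k\log(2k))$ proposals in expectation. Dense linear
algebra is called so rarely that it adds $O(1)$ expected operations per
proposal. A continuous draw solves $O(\log(2k/\delta))$ discrete problems,
each on $k\polylog(k/(\gamma\delta))$ points.

\paragraph{Scope of the bounds.}
The exponents of the logarithms are large and grow linearly with $d$. The
results determine the asymptotic complexity in fixed dimension, and we
make no claim about practical speed. We count real arithmetic operations
and do not analyze rounding. For a Gaussian kernel of fixed bandwidth on a
fixed cube, $\log(1/\tau_k(\mu))$ grows like a power of $k$, so
Theorem~\ref{thm:continuous} is not nearly linear in that regime. The
results do not cover general projection DPPs specified by a correlation
kernel.

\section*{AI statement}
This paper, including its proofs, was produced by an AI system. It has not
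been checked by a human referee.

\begin{thebibliography}{99}\small
\bibitem{AFT13} R.~H. Affandi, E.~B. Fox and B.~Taskar. Approximate
inference in continuous determinantal point processes. \emph{NeurIPS},
2013. arXiv:1311.2971.
\bibitem{AD20} N.~Anari and M.~Derezi\'nski. Isotropy and log-concave
polynomials: accelerated sampling and high-precision counting of matroid
bases. \emph{FOCS}, 2020.
\bibitem{ALOVV21} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant and
T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight
mixing times, and near-optimal sampling of forests. \emph{STOC}, 2021.
\bibitem{ALV22} N.~Anari, Y.~P. Liu and T.-D. Vuong. Optimal sublinear
sampling of spanning trees and determinantal point processes via
average-case entropic independence. \emph{FOCS}, 2022.
\bibitem{AFM23} N.~Angleitner, M.~Faustmann and J.~M. Melenk.
$\mathcal H$-inverses for RBF interpolation. \emph{Adv. Comput. Math.},
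49, 2023.
\bibitem{BAT19} S.~Barthelm\'e, P.-O. Amblard and N.~Tremblay. Asymptotic
equivalence of fixed-size and varying-size determinantal point processes.
\emph{Bernoulli}, 25, 2019.
\bibitem{BTA23} S.~Barthelm\'e, N.~Tremblay and P.-O. Amblard. A faster
sampler for discrete determinantal point processes. \emph{AISTATS}, 2023.
arXiv:2210.17358.
\bibitem{BBC20} A.~Belhadji, R.~Bardenet and P.~Chainais. Kernel
interpolation with continuous volume sampling. \emph{ICML}, 2020.
\bibitem{BM10} G.~Beylkin and L.~Monz\'on. Approximation by exponential
sums revisited. \emph{Appl. Comput. Harmon. Anal.}, 28, 2010.
\bibitem{BBL09} J.~Borcea, P.~Br\"and\'en and T.~M. Liggett. Negative
dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.},
22, 2009.
\bibitem{BGM04} D.~C. Brydges, G.~Guadagni and P.~K. Mitter. Finite range
decomposition of Gaussian processes. \emph{J. Stat. Phys.}, 115, 2004.
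\bibitem{BD97} R.~Bubley and M.~Dyer. Path coupling: a technique for
proving rapid mixing in Markov chains. \emph{FOCS}, 1997.
\bibitem{CDV20} D.~Calandriello, M.~Derezi\'nski and M.~Valko. Sampling
from a $k$-DPP without looking at all items. \emph{NeurIPS}, 2020.
\bibitem{CT73} J.-M. Combes and L.~Thomas. Asymptotic behaviour of
eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm.
Math. Phys.}, 34, 1973.
\bibitem{Dar64} J.~N. Darroch. On the distribution of the number of
successes in independent trials. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{DMS84} S.~Demko, W.~F. Moss and P.~W. Smith. Decay rates for
inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem{DCV19} M.~Derezi\'nski, D.~Calandriello and M.~Valko. Exact
sampling of determinantal point processes with sublinear time
preprocessing. \emph{NeurIPS}, 2019.
\bibitem{DM21} M.~Derezi\'nski and M.~W. Mahoney. Determinantal point
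processes in randomized numerical linear algebra. \emph{Notices Amer.
Math. Soc.}, 68, 2021.
\bibitem{Dev86} L.~Devroye. \emph{Non-Uniform Random Variate Generation}.
Springer, 1986.
\bibitem{GS91} L.~Greengard and J.~Strain. The fast Gauss transform.
\emph{SIAM J. Sci. Stat. Comput.}, 12, 1991.
\bibitem{HKPV06} J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag.
Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.
\bibitem{JG25} S.~Jiang and L.~Greengard. A dual-space multilevel
kernel-splitting framework for discrete and continuous convolution.
\emph{Comm. Pure Appl. Math.}, 78, 2025.
\bibitem{KT12} A.~Kulesza and B.~Taskar. Determinantal point processes
for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.
\bibitem{Mac75} O.~Macchi. The coincidence approach to stochastic point
processes. \emph{Adv. Appl. Probab.}, 7, 1975.
\bibitem{Pou20} J.~Poulson. High-performance sampling of generic
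determinantal point processes. \emph{Phil. Trans. R. Soc. A}, 378, 2020.
\bibitem{RO19} A.~Rezaei and S.~Oveis Gharan. A polynomial time MCMC
method for sampling from continuous determinantal point processes.
\emph{ICML}, 2019. arXiv:1810.08867.
\bibitem{SKO21} F.~Sch\"afer, M.~Katzfuss and H.~Owhadi. Sparse Cholesky
factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci.
Comput.}, 43, 2021. arXiv:2004.14455.
\bibitem{SSO21} F.~Sch\"afer, T.~J. Sullivan and H.~Owhadi. Compression,
inversion, and approximate PCA of dense kernel matrices at near-linear
computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.
arXiv:1706.02205.
\bibitem{TW14} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially
convergent trapezoidal rule. \emph{SIAM Rev.}, 56, 2014.
\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12, 2012.
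\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sec:dynamic}}\label{app:dynamic}

\subsection{Proof of Proposition \ref{prop:admissible}}
The Gaussian case is immediate, and by rescaling we may take $\theta=1$.
The other two kernels have the representation
\begin{equation}\label{eq:gamma-mixture}
 \frac1{\Gamma(\nu)}\int_\R\exp(\nu v-e^v)\,e^{-r^2\kappa(v)}\dd v,
\end{equation}
with $\kappa(v)=e^{-v}/4$ and $\kappa(v)=e^v$, respectively. We discretize
this integral as in \cite{BM10}. On the strip $|\operatorname{Im}v|\le1$
we have $\operatorname{Re}\kappa(v)\ge0$. The integrand is therefore
analytic with modulus at most
$\exp(\nu\operatorname{Re}v-e^{\operatorname{Re}v}\cos1)$, an integrable
bound independent of $r$. By \cite[Theorem 5.1]{TW14}, the trapezoidal
rule with step $1/N$ has error $O(e^{-2\pi N})$, uniformly in $r$.

Discarding the nodes with $|v|>C_\nu N$ adds an error $O(e^{-N})$. What
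remains is a positive combination of $O(N^2)$ Gaussians with
$\log(\sigma_{\max}/\sigma_{\min})=O(N)$. Taking $r=0$ shows that its
weights sum to $1+O(e^{-N})$, so normalizing them adds an error of the
same order. Take $N=\ell+O(1)$.\qed

\subsection{Proof of Theorem \ref{thm:decay}}
Fix $a\in\R^d$ with $|a|=(\sigma_*\sqrt\Lambda)^{-1}$, and put
$D:=\diag(e^{a\cdot x_i})$. Let $\xi$ be a standard Gaussian vector in
$\R^d$, so that $g_\sigma(z)=\E e^{\ii\xi\cdot z/\sigma}$. Completing the
square gives
\[
 e^{a\cdot z}g_\sigma(z)
 =e^{\sigma^2|a|^2/2}g_\sigma(z-\sigma^2a)
 =e^{\sigma^2|a|^2/2}\,
  \E\bigl[e^{-\ii\sigma a\cdot\xi}e^{\ii\xi\cdot z/\sigma}\bigr].
\]
For $v\in\R^n$, put $c_i=\sqrt{b_i}\,v_i$. Summing over pairs and taking
real parts, we obtain
\begin{equation}\label{eq:twisted}
 \sum_{i,l}c_ic_l\,e^{a\cdot(x_i-x_l)}g_\sigma(x_i-x_l)
 =e^{\sigma^2|a|^2/2}\,\E\Bigl[\cos(\sigma a\cdot\xi)
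   \Bigl|\sum_ic_ie^{\ii\xi\cdot x_i/\sigma}\Bigr|^2\Bigr].
\end{equation}
By Cauchy--Schwarz, the squared modulus is at most $\beta|v|^2$. For
$\sigma\le\sigma_*$, the prefactor is at most $e^{1/2}<2$, and the cosine
is negative with probability at most
\[
 \P(|\sigma a\cdot\xi|>\pi/2)\le e^{-\pi^2\Lambda/8}\le e^{-\Lambda}.
\]
Hence \eqref{eq:twisted} is at least
$-2e^{-\Lambda}\beta|v|^2\ge-|v|^2/2$. Integrating against $\rho$ gives
\[
 v^\top DMD^{-1}v\ge\tfrac12|v|^2,\qquad v\in\R^n.
\]
It follows that $\|DM^{-1}D^{-1}\|\le2$, and in particular
$e^{a\cdot(x_i-x_l)}|(M^{-1})_{il}|\le2$. Choose $a$ in the direction of
$x_i-x_l$.\qed

\subsection{Proof of Theorem \ref{thm:dynamic}}
At all times, $n\le e^\ell$, $\beta\le e^{2\ell}$ and
$|y|^2\le e^{3\ell}$. Replacing $G$ by the finite mixture changes $M$ by
at most $\beta e^{-8\ell}\le e^{-6\ell}$ in norm. Both matrices dominate
$I$, so $\log\det M$ changes by at most $e^{-5\ell}$ and $y^\top M^{-1}y$
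by at most $e^{-3\ell}$. It thus suffices to achieve error $e^{-\ell}/2$
for the finite mixture. We first bound the two errors made in one step of
\eqref{eq:recursion}.

\paragraph{Taylor expansion.}

\begin{lemma}\label{lem:taylor}
Let $F$ be a mixture \eqref{eq:mixture} whose measure has mass at most one
and is supported in $[h,\infty)$. For a finite family of cubes of side
$h$, write
\[
 F(x,x')=\sum_{\alpha,\alpha'}
 H_{(Q,\alpha),(Q',\alpha')}\,t_Q(x)^\alpha t_{Q'}(x')^{\alpha'}.
\]
Then $|H_{(Q,\alpha),(Q',\alpha')}|\le e^{2d}2^{-|\alpha|-|\alpha'|}$, and
every finite principal submatrix of $H$ is positive semidefinite. For any
$p\ge1$, keeping only $\alpha,\alpha'\in\{0,\ldots,p-1\}^d$ changes $F$ on
$Q\times Q'$ by at most $C_d2^{-p}$.
\end{lemma}

\begin{proof}
It suffices to treat $g_\sigma$ with $\sigma\ge h$. Let the coordinates of
$t_Q$ and $t_{Q'}$ range over the complex disc of radius two. Then
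$|\operatorname{Im}(x-x')|^2\le4dh^2$, so $|g_\sigma(x-x')|\le e^{2d}$.
Cauchy's estimates give the coefficient bound. On $Q\times Q'$ all
coordinates lie in $[-1,1]$, and summing the omitted coefficients gives
the truncation bound. Finally, expanding
$g_\sigma(x-x')=\E e^{\ii\xi\cdot(x-x')/\sigma}$ shows that $H$ is the
Gram matrix of the random variables
$e^{\ii\xi\cdot c_Q/\sigma}(\ii h\xi/(2\sigma))^\alpha/\alpha!$.
\end{proof}

Put $B:=e^{2\Lambda}$. Since $\Lambda\ge4\ell$ and $\Lambda$ is large in
terms of $d$, the number $B$ bounds $n$, $1+\beta$, $C_d\beta$, $|y|^2$
and the number $(4R+2)^d$. On any level-$(j+1)$ box, it also bounds
\[
 \|\Psi_j\|^2\le\beta p^d+|y|^2,\qquad
 \|P_j\|^2\le2^d(p^d+1)^2,\qquad
 \|H_j\|\le e^{2d}2^d(4R+2)^d.
\]
The first two inequalities use the Frobenius norms of $\Psi_j$ and of a
block of $P_j$. The third uses the row sums of $H_j$.

\paragraph{Restriction to a neighbourhood.}
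Write $\one_Q$ for the coordinate projection onto the points in $Q$.

\begin{lemma}\label{lem:glue}
Let $W$ be a union of level-$j$ cells, let $Q$ be one of them, and put
$U=W\cap\Ncal(Q)$. Extending $M_j(U)^{-1}$ by zero to the points of $W$,
we have
\[
 \bigl\|\one_Q\bigl(M_j(W)^{-1}-M_j(U)^{-1}\bigr)\bigr\|
 \le2B^2e^{-\Lambda^3}.
\]
\end{lemma}

\begin{proof}
Put $N=M_j(W)^{-1}$, and let $O$ index the points of $W\setminus U$. We
may assume that $O$ is nonempty. Block inversion gives
\[
 N-M_j(U)^{-1}=N_{\cdot,O}\,(N_{O,O})^{-1}N_{O,\cdot}.
\]
Since $(1+\beta)^{-1}I\preceq N\preceq I$, the last two factors have
norms at most $B$ and $1$. Points of $Q$ and $O$ are at distance at least
$R2^j$, and the kernel of $M_j$ has atoms smaller than $2^j$. By
Theorem~\ref{thm:decay}, every entry of $\one_QN_{\cdot,O}$ has modulus at
most $2e^{-R/\sqrt\Lambda}\le2e^{-\Lambda^3}$. The norm of this matrix is
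at most $n\le B$ times this bound.
\end{proof}

\paragraph{Propagation of errors.}
Let $\eta_j$ be the maximum of $\|\widehat T_j(W)-T_j(W)\|$ over all
level-$j$ boxes. We prove by induction that the recursion is well defined
and
\begin{equation}\label{eq:induction}
 \eta_j+2^{-\Lambda^3}\le(2B^{10})^j\,2^{-\Lambda^3}\le e^{-\Lambda^2},
 \qquad 0\le j\le J.
\end{equation}
The second inequality holds because $J\le\Lambda$ and $\Lambda$ is large.
The first holds for $j=0$, since $\eta_0=0$.

Fix a level-$(j+1)$ box $W$, and abbreviate $\Psi=\Psi_j$, $H=H_j$ and
$T=T_j(W)$. Each set $W\cap\Ncal(Q)$ is a level-$j$ box. Applying
Lemma~\ref{lem:glue} to the at most $B$ block rows gives
\begin{equation}\label{eq:glue-error}
 \|\widetilde T-T\|\le B\bigl(\eta_j+2B^3e^{-\Lambda^3}\bigr).
\end{equation}
Put $M':=M_j(W)+\Psi H\Psi^\top$ and $T':=\Psi^\top(M')^{-1}\Psi$.
Lemma~\ref{lem:taylor} gives $M'\succeq I$ and
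$\|M'-M_{j+1}(W)\|\le C_d\beta2^{-p}$. Hence $\|T'\|\le B$ and, by
\eqref{eq:nested},
\begin{equation}\label{eq:taylor-error}
 \|P_j^\top T'P_j-T_{j+1}(W)\|\le B^3\,2^{-\Lambda^3}.
\end{equation}

The resolvent identity gives $(I+TH)T'=T$, and therefore
$(I+TH)(I-T'H)=I$. Thus $\|(I+TH)^{-1}\|\le2B^2$. By
\eqref{eq:induction} and \eqref{eq:glue-error}, we have
$2B^3\|\widetilde T-T\|\le1/2$. A Neumann series then shows that
$I+\widetilde TH$ is invertible, with inverse of norm at most $4B^2$.
Since $T$, $T'$ and $H$ are symmetric, $T'=T(I+HT)^{-1}$, and so
\[
 (I+\widetilde TH)^{-1}\widetilde T-T'
 =(I+\widetilde TH)^{-1}(\widetilde T-T)(I+HT)^{-1}.
\]
This matrix has norm at most $8B^4\|\widetilde T-T\|$. Combining it with
\eqref{eq:glue-error} and \eqref{eq:taylor-error}, we obtain
\[
 \eta_{j+1}\le8B^6\bigl(\eta_j+2B^3e^{-\Lambda^3}\bigr)+B^32^{-\Lambda^3}
 \le B^{10}\bigl(\eta_j+2^{-\Lambda^3}\bigr).
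\]
This proves \eqref{eq:induction}. The stored matrices depend only on the
current list of triples, so their errors do not accumulate over time.

\paragraph{The reported values.}
With $T_J$ in place of $\widehat T_J$, the inner sum in \eqref{eq:output}
equals $y^\top\one_QM_J(\Ncal(Q))^{-1}y$. Apply Lemma~\ref{lem:glue} with
$W=\R^d$, and sum over the at most $B$ occupied cells. The difference
between \eqref{eq:output} and $y^\top M^{-1}y$ is at most
\[
 B\bigl(2B^3e^{-\Lambda^3}+B\eta_J\bigr)\le e^{-\Lambda^2/2}.
\]

For the determinant, keep a second copy of the structure with $y=0$.
Temporarily setting $y_i=1$ gives $(M^{-1})_{ii}$ with error at most
$e^{-\Lambda^2/2}$. If $M_{-i}$ omits point $i$, then
\[
 \log\det M-\log\det M_{-i}=-\log(M^{-1})_{ii},\qquad
 (M^{-1})_{ii}\ge\frac1{M_{ii}}\ge\frac1{1+e^\ell}.
\]
We add the estimated difference to a running total at each insertion and
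subtract it at each deletion. After $e^\ell$ operations, the error is at
most $2e^\ell(1+e^\ell)e^{-\Lambda^2/2}\le e^{-\ell}/2$.

\paragraph{Running time.}
By induction, $\widehat T_j(W)$ depends only on the triples whose points
lie in $W$. An update therefore changes at most $(2R+1)^{2d}$ boxes at
each level, which we process from level $0$ upwards. At level $0$ the
change has rank one. At higher levels we evaluate \eqref{eq:recursion} in
$O((Rp)^{3d})$ operations. The entries of $H_j$ are sums of at most
$\Lambda$ products of derivatives of one-dimensional Gaussians, given by
the Hermite recurrence. The boxes are stored in balanced search trees,
with $O(\Lambda)$ comparisons per access. At most $(2R+1)^d$ terms of the
outer sum in \eqref{eq:output} change. The total cost is
$O(\Lambda^{30d})=\ell^{O(1)}$.\qed

\section{Proofs from Section \ref{sec:discrete}}\label{app:discrete}
We recall some standard properties of DPPs. The DPP of a positive
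semidefinite matrix $L$ includes $i$ with probability
$1-((I+L)^{-1})_{ii}$, and its size is a sum of independent Bernoulli
variables with means $\lambda_a(L)/(1+\lambda_a(L))$ \cite{KT12}.

\begin{lemma}[\cite{BBL09}]\label{lem:negative}
Let $\P_k$ be the $k$-DPP of a positive definite $n\times n$ matrix.
\begin{enumerate}
\item[(a)] $\P_k(i\in S\mid A\subset S)\le\P_k(i\in S)$ for $i\notin A$
and $|A|\le k$.
\item[(b)] $\P_k(i\in S)$ is nondecreasing in $k$.
\item[(c)] For $1\le k<n$, the laws $\P_k(\cdot\mid i\in S)$ and
$\P_k(\cdot\mid i\notin S)$ can be coupled so that the two sets differ by
one exchange.
\end{enumerate}
\end{lemma}

Indeed, $\P_k$ is strongly Rayleigh, hence negatively associated, and it
is stochastically dominated by $\P_{k+1}$
\cite[Proposition 3.5, Corollary 4.18, Theorems 4.9 and 4.19]{BBL09}. This
gives (a) and (b). Negative association also shows that $S\setminus\{i\}$
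given $i\in S$ is stochastically dominated by $S$ given $i\notin S$.
Strassen's theorem then gives (c).

\subsection{Proof of Proposition \ref{prop:count}}

\begin{lemma}\label{lem:interpolation}
Let $\phi$ be analytic near the disc $|\zeta|\le6r$, with $|\phi|\le K$ on
this disc. Suppose its values at $N+1$ equally spaced nodes from $-r$ to
$r$ are known with errors at most $\eta$. The polynomial of degree at most
$N$ through these data differs from $\phi$ by at most $2^{-N}K+6^N\eta$
on $|\zeta|\le r$.
\end{lemma}

\begin{proof}
For exact data, Hermite's contour formula on $|\zeta|=6r$ bounds the error
by $\frac65K(2/5)^{N+1}$. On $|\zeta|\le r$, the $a$th Lagrange polynomial
has modulus at most $N^N/(a!(N-a)!)$. These bounds sum to
$(2N)^N/N!\le6^N$.
\end{proof}

\begin{lemma}\label{lem:coefficient}
For every sufficiently large integer $\ell$, there is an explicit set
$\Ucal\subset\R$ of size $O(\ell^4)$ with the following property. Let
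\[
 f(u)=c+\sum_{a=1}^m\log(1+e^u\lambda_a),\qquad
 c\in\R,\quad m\le e^\ell,\quad e^{-\ell}\le\lambda_a\le e^\ell,
\]
and write $e^{f(u)}=\sum_{k=0}^mz_ke^{ku}$. Given $m$, $k$ and the values
of $f$ on $\Ucal$ with errors at most $e^{-\ell^4}$, one can compute $z_k$
with relative error at most $e^{-\ell}$ in time $\ell^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Evaluation of $f$.}
Around each point of $\frac14\mathbb Z\cap[-4\ell,4\ell]$, place the nodes
of Lemma~\ref{lem:interpolation} with $r=1/4$ and $N=2\ell^3$. Let $\Ucal$
be the set of all these nodes. On the corresponding discs of radius
$3/2<\pi/2$ we have $\operatorname{Re}(1+e^u\lambda_a)\ge1$, so $f$ is
analytic there and $|f-c|\le e^{2\ell}$. Interpolation reproduces the
constant $c$. Lemma~\ref{lem:interpolation} and Cauchy's estimates on
discs of radius $1/8$ thus give $f$, $f'$ and $f''$ anywhere in
$[-4\ell,4\ell]$ with error at most $e^{-\ell^3}$.

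\emph{Choice of the tilt.}
Let $Y_u$ be a sum of independent Bernoulli variables with means
$e^u\lambda_a/(1+e^u\lambda_a)$. Its mean is $f'(u)$, its variance is
$f''(u)$, and
\begin{equation}\label{eq:tilt}
 \P(Y_u=k)=z_ke^{ku-f(u)}.
\end{equation}
We find $u\in[-3\ell,3\ell]$ such that
\begin{equation}\label{eq:good-tilt}
 |f'(u)-k|\le1,\qquad \P(Y_u=k)\ge e^{-8\ell}.
\end{equation}
Since $f'(-3\ell)\le e^{-\ell}$ and $f'(3\ell)\ge m-e^{-\ell}$, the
endpoints work for $k=0$ and $k=m$, by Markov's inequality. Otherwise
$f'(u_*)=k$ for some $u_*$ in the interval. As $0\le f''\le e^\ell$,
bisection achieves the first condition in $O(\ell)$ steps. If the mean of
a sum of independent Bernoulli variables is an integer, it is a mode
\cite{Dar64}. Thus $\P(Y_{u_*}=k)\ge1/(m+1)$. By convexity,
\[
 f(u)-ku\le f(u_*)-ku_*+6\ell,
\]
and \eqref{eq:tilt} gives the second condition.

\emph{Fourier inversion.}
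Put $V=f''(u)$, compute a positive $\widehat V\in[V,V+1]$, and set
$r:=\min\{\pi,3\ell/\widehat V^{1/2}\}$. The entire function
$\phi(\zeta):=\E e^{\zeta(Y_u-k)}$ satisfies
\[
 \P(Y_u=k)=\frac1{2\pi}\int_{-\pi}^\pi\phi(\ii s)\dd s,\qquad
 |\phi(\ii s)|\le e^{-V(1-\cos s)}\le e^{-2Vs^2/\pi^2}
 \quad(|s|\le\pi).
\]
If $r<\pi$, then $V\ge0.9\widehat V$, so the range $r<|s|\le\pi$
contributes at most $e^{-\ell^2}$.

For real $s$, we have $\log\phi(s)=f(u+s)-f(u)-ks$. Since $|f'''|\le f''$
on $\R$, Taylor's formula and \eqref{eq:good-tilt} give
\[
 \log\phi(s)\le|s|+\tfrac12s^2Ve^{|s|}\le C\ell^2,\qquad |s|\le6r.
\]
Hence $|\phi(\zeta)|\le\phi(\operatorname{Re}\zeta)\le e^{C\ell^2}$ for
$|\zeta|\le6r$. The first step evaluates $\phi$ on $[-r,r]$ with error at
most $3e^{C\ell^2-\ell^3}$. Lemma~\ref{lem:interpolation}, with
$N=O(\ell^2)$, gives a polynomial within $e^{-\ell^2}$ of $\phi$ on
$|\zeta|\le r$. Integrating it along $[-\ii r,\ii r]$ yields $\P(Y_u=k)$
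with additive error at most $2e^{-\ell^2}$. The claim follows from
\eqref{eq:tilt} and \eqref{eq:good-tilt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Define $f_A(u):=\log\sum_{S\supset A}e^{u|S\setminus A|}\det L^\eps_S$.
If $L^\eps/A$ denotes the Schur complement of the block $L^\eps_A$, then
\[
 f_A(u)=\log\det L^\eps_A+\log\det\bigl(I+e^u(L^\eps/A)\bigr).
\]
The eigenvalues of $L^\eps/A$ lie in
$[\eps,n\bar w+1]\subset[e^{-\ell},e^\ell]$. Thus
Lemma~\ref{lem:coefficient} applies, and the coefficient of index $k-|A|$
is $Z_k(A)$.

It remains to maintain $f_A$ on $\Ucal$. Put
$d_i:=e^u\eps+\one_{\{i\notin A\}}$ and $b_i:=e^uw_i/d_i\le\bar w/\eps$.
Expansion in principal minors gives
\[
 e^{f_A(u)}=e^{-u|A|}\det\bigl(e^uL+\diag(d_i)\bigr)
 =e^{-u|A|}\Bigl(\prod_id_i\Bigr)\det M,
\]
with $M$ as in \eqref{eq:M}. For each $u\in\Ucal$, keep $\sum_i\log d_i$
and one copy of the structure in Theorem~\ref{thm:dynamic}, with parameter
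$\ell^4$. Initialization takes $n$ insertions. Adding $i$ to $A$ changes
only $b_i$ and $d_i$, and takes one deletion and one insertion. To undo an
addition, restore the memory it overwrote. Every state is then the result
of at most $3n$ operations, so Theorem~\ref{thm:dynamic} applies however
many additions have been undone.
\end{proof}

\subsection{Proof of Proposition \ref{prop:regularized}}
Take the smallest $\ell$ allowed in Proposition~\ref{prop:count}, and let
$\P_k$ be the $k$-DPP of $L^\eps$. Twice the estimate of
$Z_{k'}(\{i\})/Z_{k'}(\varnothing)=\P_{k'}(i\in S)$ satisfies
\eqref{eq:proposal}. All the $q_i$ and their cumulative sums can therefore
be computed in time $n\ell^{O(1)}$. A proposal is drawn by binary search.
Moreover, $\sum_iq_i\le3k'\le6k$.

For $i\notin A$, Lemma~\ref{lem:negative} gives
\[
 \frac{Z_k(A\cup\{i\})}{Z_k(A)}=\P_k(i\in S\mid A\subset S)
 \le\P_{k'}(i\in S)\le q_i.
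\]
Hence \eqref{eq:accept} is a probability, and the next accepted index has
law $\P_k(i\in S\mid A\subset S)/(k-|A|)$ on the complement of $A$. This
is the conditional law of the next element when $S\sim\P_k$ is listed in
uniformly random order. The output thus has law $\P_k$. Each proposal
succeeds with probability at least $(k-|A|)/(6k)$, so the expected number
of proposals is at most $6k(1+\log k)$.

To estimate \eqref{eq:accept}, we add $i$ to $A$, and undo the addition if
$i$ is rejected. The additive error is at most $3e^{-\ell}$. An
independent uniform number lies this close to the estimate with
probability at most $6e^{-\ell}$. In that case we compute both counts
exactly, by interpolating their generating polynomials from $n+1$
determinants, in $O(n^4)$ operations. The expected cost of a proposal is
therefore $\ell^{O(1)}$. After the draw, we undo all additions.

For the DPP of $L^\eps$, first draw $k$ with probability proportional to
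$Z_k(\varnothing)$. Its distribution function can be tabulated during
preprocessing with error at most $3e^{-\ell}$. Invert it at a uniform
number, and recompute it exactly in $O(n^4)$ operations if that number is
within $3e^{-\ell}$ of a tabulated value. This happens with probability
at most $6(n+1)e^{-\ell}=O(n^{-4})$.\qed

\subsection{Proofs of Theorem \ref{thm:discrete} and Corollary
\ref{cor:discrete}}

\begin{lemma}\label{lem:regularization}
Put $F_k(\eps):=\sum_{|S|=k}\det L^\eps_S$. If $\tau_k(L)>0$, then
$(\log F_k)'(\eps)\le nk/\tau_k(L)$ for all $\eps>0$.
\end{lemma}

\begin{proof}
Differentiating the minors gives $F_k'=(n-k+1)F_{k-1}$. If $|A|=k-1$, the
Schur complement $L^\eps/A$, extended by zero, is positive semidefinite
and differs from $L^\eps$ by a matrix of rank $k-1$. By Weyl's
inequalities, its trace is at least $\tau_k(L)$. Therefore
\[
 kF_k(\eps)=\sum_{|A|=k-1}\det L^\eps_A\,\Tr(L^\eps/A)
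 \ge\tau_k(L)F_{k-1}(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Take $\eps=\gamma n^{-6}$, and draw $S$ by
Proposition~\ref{prop:regularized}. Accept it with probability
$a(S):=\det L_S/\det L^\eps_S\le1$, and repeat until acceptance. The
output has exactly the required law.

To bound the cost, let $\lambda_1,\ldots,\lambda_{|S|}\ge\eps$ be the
eigenvalues of $L^\eps_S$, and put
$\Delta(S):=\det L^{2\eps}_S/\det L^\eps_S\ge1$. Then
\begin{equation}\label{eq:squeeze}
 a(S)=\prod_j\Bigl(1-\frac\eps{\lambda_j}\Bigr)
 \ge1-\sum_j\frac\eps{\lambda_j}
 \ge2-\prod_j\Bigl(1+\frac\eps{\lambda_j}\Bigr)=2-\Delta(S).
\end{equation}
In case (i), Lemma~\ref{lem:regularization} gives
$\E\Delta(S)=F_k(2\eps)/F_k(\eps)\le\exp(n^{-4})$. In case (ii),
\[
 \E\Delta(S)=\frac{\det(I+L^{2\eps})}{\det(I+L^\eps)}
 \le(1+\eps)^n\le\exp(n^{-4}).
\]
By \eqref{eq:squeeze}, each round is accepted with probability at least
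$1/2$.

Now $\det L^\eps_S=\eps^{|S|}\det M$, where $M$ is formed from the points
in $S$ with $b_i=w_i/\eps$, and similarly for $2\eps$. Inserting these
points into two empty structures gives, in time
$(1+|S|)\polylog(n\bar w/\gamma)$, a number $\widehat\Delta$ with
$\Delta(S)\le\widehat\Delta\le(1+n^{-4})\Delta(S)$. Draw a uniform number.
If it is at most $2-\widehat\Delta$, accept $S$. Otherwise, compute $a(S)$
in $O(n^3)$ operations and compare the same number with it. The second
case has probability at most $\E\widehat\Delta-1=O(n^{-4})$.

In case (ii), regularization increases the expected size by at most
$n\eps\le1$. Each round thus has the stated expected cost, and Wald's
identity completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
By \eqref{eq:gamma-mixture}, $\sigma^2/(2\theta^2)$ has the Gamma
distribution with shape $\nu$ under $\rho$. Hence
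\begin{equation}\label{eq:small-scales}
 \rho((0,h))\ge c_\nu\min\{1,h/\theta\}^{2\nu}.
\end{equation}
Take $h=s/\sqrt{2\log(2n)}$. For $\sigma<h$, the off-diagonal entries of
$(g_\sigma(x_i-x_l))_{i,l}$ are at most $1/(2n)$, so this matrix dominates
$I/2$. Therefore
\[
 \tau_k(L)\ge\lambda_n(L)\ge\tfrac12\rho((0,h))\min_iw_i.
\]
Scaling all weights does not change a $k$-DPP, so we may assume
$\max_iw_i=1$. Apply Theorem~\ref{thm:discrete} with the value of
$\gamma$ given by these bounds.
\end{proof}

\section{Proofs from Section \ref{sec:continuous}}\label{app:continuous}
Fix $0<\eps\le1$, and let $p$ be the least positive integer with
$C_d2^{-p}\le\eps$, where $C_d$ is the constant in
Lemma~\ref{lem:taylor}. For a finite set $\Vcal\subset[0,1]^d$ with at
least $k$ points, let $\P^{\Vcal}$ be the $k$-DPP of $G_{\Vcal}+\eps I$.

\subsection{Inclusion probabilities}
We first show that adding enough independent points makes every other
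point unlikely to be selected.

\begin{lemma}\label{lem:inclusion}
There is a constant $C_0\ge2$ with the following property. Let $\Ycal$
consist of $t=\lceil C_0kp^{2d}\log(2kp)\rceil$ independent draws from
$\mu$. With probability at least $7/8$,
\[
 \P^{\Vcal}(x\in S)\le\tfrac18
 \qquad\text{for every finite }\Vcal\supset\Ycal
 \text{ and every }x\in\Vcal\setminus\Ycal.
\]
\end{lemma}

\begin{proof}
Divide $[0,1]^d$ into cubes of side $h=1/\lceil(C_1k)^{1/d}\rceil$. We
will choose $C_1$ first and $C_0$ afterwards. Write $G=G^-+G^+$, where
$G^-$ contains the scales $\sigma<h$, and put $m:=\rho((0,h))+\eps$.

\emph{The event.}
Let $Q$ be one of the cubes, and let $\phi$ be a polynomial of degree less
than $p$ in each variable. Expansion in Legendre polynomials gives
\[
 \sup_Q\phi^2\le p^{2d}h^{-d}\int_Q\phi^2\dd x
 \le c_\mu p^{2d}h^{-d}\int_Q\phi^2\dd\mu.
\]
The matrix Chernoff bound \cite[Theorem 1.1]{Tro12} states that if
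$v_1,\ldots,v_t\in\R^D$ are independent, $\E v_iv_i^\top=I$ and
$|v_i|^2\le K$, then $\sum_iv_iv_i^\top\succeq tI/2$ except with
probability at most $De^{-t/(8K)}$. Apply it to an
$L^2(\mu|_Q)$-orthonormal basis of these polynomials, extended by zero
outside $Q$, with $D=p^d$ and $K=c_\mu p^{2d}h^{-d}$. Apply also the
scalar Chernoff bound to $|\Ycal\cap Q|$, and take a union bound over the
$O(k)$ cubes. If $C_0$ is large, then $th^d\ge1$ and, with probability at
least $7/8$,
\begin{equation}\label{eq:event}
 |\Ycal\cap Q|\le2c_\mu th^d,\qquad
 \sup_Q\phi^2\le\frac{2c_\mu p^{2d}}{th^d}
 \sum_{x'\in\Ycal\cap Q}\phi(x')^2
\end{equation}
for all $Q$ and $\phi$. We work on this event and fix $\Vcal$ and $x$.

\emph{Comparison with a DPP of random size.}
The matrix $L':=G^-_{\Ycal}+\eps I$ has trace $tm$. Since
$g_\sigma\le g_h$ for $\sigma<h$, the first bound in \eqref{eq:event}
shows that its row sums, and hence its norm, are at most $C_2th^dm$. Here
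$C_2$ depends only on $d$ and $c_\mu$. Set $C_1:=8C_2$ and $z:=8k/(tm)$.
Then
\[
 \Tr\bigl(zL'(I+zL')^{-1}\bigr)\ge\frac{z\Tr L'}{1+z\|L'\|}
 \ge\frac{8k}{1+8C_2kh^d}\ge4k.
\]
Let $S'$ follow the DPP of $z(G_{\Vcal}+\eps I)$. Monotonicity and
interlacing of eigenvalues give $\E|S'|\ge4k$. The variance of $|S'|$ is
at most its mean, so Chebyshev's inequality gives $\P(|S'|\ge k)\ge1/2$.
By Lemma~\ref{lem:negative}(b),
\begin{equation}\label{eq:compare}
 \P^{\Vcal}(x\in S)\le2\,\P(x\in S').
\end{equation}

\emph{A test vector.}
Put $N:=I+z(G_{\Vcal}+\eps I)$. Since
$1/(N^{-1})_{xx}=\min\{v^\top Nv:v_x=1\}$, every $v$ with $v_x=1$
satisfies
\begin{equation}\label{eq:variational}
 \P(x\in S')=1-(N^{-1})_{xx}\le\frac1{(N^{-1})_{xx}}-1\le v^\top Nv-1.
\end{equation}
Let $Q$ contain $x$. By \eqref{eq:event} and duality, there is a vector
$a$ supported on $\Ycal\cap Q$ such that
$\phi(x)=\sum_{x'}a_{x'}\phi(x')$ for all the polynomials above, and
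\[
 |a|^2\le\frac{2c_\mu p^{2d}}{th^d},\qquad
 \|a\|_1^2\le|\Ycal\cap Q|\,|a|^2\le4c_\mu^2p^{2d}.
\]
Take $v=\one_{\{x\}}-a$. It annihilates the truncated Taylor expansion of
$G^+$ on $Q\times Q$, so Lemma~\ref{lem:taylor} gives
$v^\top G^+_{\Vcal}v\le\eps\|v\|_1^2$. The entries of
$G^-_{\Vcal}+\eps I$ lie in $[0,m]$. Hence
\[
 v^\top Nv-1=|a|^2+z\,v^\top(G_{\Vcal}+\eps I)v
 \le|a|^2+2zm\|v\|_1^2\le\frac{Ckp^{2d}}t,
\]
where $C$ does not depend on $C_0$. For $C_0$ large, this is at most
$1/16$. The claim follows from \eqref{eq:compare} and
\eqref{eq:variational}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:continuous}}
Let $\pi_\eps$ be the law \eqref{eq:cvs} with $G_S+\eps I$ in place of
$G_S$, and write $F_k(\eps):=\int\det(G_S+\eps I)\dd\mu^{\otimes k}$ for
its normalizing constant.

\paragraph{Regularization.}
Differentiation gives $F_k'=kF_{k-1}$. For $|A|=k-1$ and $\eps>0$, the
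kernel
\[
 G(x,x')-G(x,A)(G_A+\eps I)^{-1}G(A,x')
\]
is continuous and positive semidefinite, and differs from $G$ by a kernel
of rank at most $k-1$. By Mercer's theorem and Weyl's inequalities, the
integral of its diagonal is at least $\tau_k(\mu)$. Integrating out the
last point with the Schur complement formula gives
$F_k\ge\tau_k(\mu)F_{k-1}$. Thus $F_k(\eps)\le e^{k\eps/\gamma}F_k(0)$.
Since $\det(G_S+\eps I)\ge\det G_S$, it follows that
$\pi_\eps\ge e^{-k\eps/\gamma}\pi_0$. We take $\eps=\gamma\delta/(2k)$, so
that the total variation distance between $\pi_\eps$ and $\pi_0$ is at
most $\delta/2$.

\paragraph{Stationarity.}
Take $t$ from Lemma~\ref{lem:inclusion}. Consider $k+t$ points and a set
$A$ of $k$ of their indices, with joint density proportional to
$\det(G_{\{x_i:i\in A\}}+\eps I)$ relative to $\mu^{\otimes(k+t)}$ and
counting measure. The points indexed by $A$ have law $\pi_\eps$, and the
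other points are independent of them with law $\mu^{\otimes t}$. Given all
the points, $A$ is a $k$-DPP. One step of our chain resamples the other
points and then $A$ from these conditional laws. It therefore preserves
$\pi_\eps$.

\paragraph{Contraction.}
We use path coupling \cite{BD97} for the metric $|S\setminus S'|$ on sets
of size $k$. Let $|\Vcal|\ge k$ and $x\notin\Vcal$. Conditioning
$\P^{\Vcal\cup\{x\}}$ on $x\notin S$ gives $\P^{\Vcal}$. By
Lemma~\ref{lem:negative}(c), the transport distance between
$\P^{\Vcal\cup\{x\}}$ and $\P^{\Vcal}$ is thus at most
$\P^{\Vcal\cup\{x\}}(x\in S)$.

Run the chain from $S$ and from $S'$ with the same set $\Ycal$, which is
almost surely disjoint from both. Put $D=|S\setminus S'|$. We can pass
from $S\cup\Ycal$ to $S'\cup\Ycal$ by adding $D$ points and then removing
$D$ points, one at a time. Every intermediate set contains $\Ycal$. Each
change has transport cost at most $1/8$ on the event of
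Lemma~\ref{lem:inclusion}, and at most $1$ otherwise. Under an optimal
coupling given $\Ycal$, the expected distance after one step is therefore
at most
\[
 2D\Bigl(\frac18+\frac18\Bigr)=\frac D2.
\]
Start the second chain from $\pi_\eps$. After
$\lceil\log_2(2k/\delta)\rceil$ steps, the two chains differ with
probability at most $\delta/2$. The output is thus within total variation
distance $\delta$ of $\pi_0$.

Each step applies Proposition~\ref{prop:regularized} to $k+t$ points with
unit weights. Since $t=k\polylog(k/\eps)$, the total expected time is
$k\polylog(k/(\gamma\delta))$.\qed

\subsection{Proof of Corollary \ref{cor:continuous}}
Let $G^-$ contain the scales $\sigma<h$. Its integral operator on
$L^2(\mu)$ has trace $\rho((0,h))$. By the Schur test, its norm is at most
$Ch^d\rho((0,h))$, where $C=c_\mu(2\pi)^{d/2}$. Since $G-G^-$ is positive
semidefinite,
\[
 \tau_k(\mu)\ge\rho((0,h))\,(1-Ckh^d).
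\]
Taking $h=(2Ck)^{-1/d}$ proves the first claim. For Mat\'ern kernels,
\eqref{eq:small-scales} gives
$\tau_k(\mu)\ge c\,(k^{1/d}(1+\theta))^{-2\nu}$, and the second claim
follows from Theorem~\ref{thm:continuous}.\qed

\end{document}
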